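# The Exact Dwell Time for Linear Distributed Observers with Delayed Links and a Changing Neighbor Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necessary and sufficient condition is given for $m\ge 3$ agents to be able to estimate the state of every jointly observable system $\dot x=Ax,\ y_i=C_ix$ by linear means. Each link has a known delay $h>0$. The directed neighbor graph is always strongly connected, and its switching times are at least $\tau_D$ apart. Each agent's gains may depend on the graph only through the labels of its own current neighbors, and convergence must be uniform over switching signals. The condition is
$$\tau_D>\lfloor (m-1)^2/4\rfloor\,h .$$
If it holds, a time-invariant linear observer attains any prescribed exponential rate, however unstable $A$ is. The observer uses delay lines and messages of large dimension, but no clock. If it fails, there is a two-dimensional system on which every linear observer, of any order and with arbitrarily time-dependent gains, has unbounded worst-case error. An unstable eigenvalue of order $1/(mh)$ suffices for this. The same threshold holds in discrete time.

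## I. Introduction

In [1], Wang, Morse, Fullmer and Liu gave a hybrid observer with which $m$ agents can estimate the state of a jointly observable linear system over a changing, strongly connected network. They conjectured that no time-invariant linear system can do this "without qualification". They also identified transmission delay as the main limit on their own algorithm.

With instantaneous links, very little qualification turns out to be needed. Any positive dwell time will do, because a large coupling gain makes the network faster than the process [3], [4]. A delay removes this possibility. It is then unclear whether any dwell time works for all systems, especially when no agent knows the current graph.

This paper finds the exact qualification when links have delay $h>0$ and each agent's gains depend only on its current neighbor set. Time-invariant linear observers handle all jointly observable systems, uniformly over switching signals, if and only if the dwell time exceeds $\lfloor (m-1)^2/4\rfloor h$. Above this value, fixed linear filters make the changing network behave exactly like a constant delay. At or below it the conjectured impossibility holds, even if a common clock, sampling and resets are allowed.

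## II. The Problem

There are $m\geq3$ agents, with labels in $\mathbf m=\{1,\dots,m\}$. Agent $i$ measures $y_i$, where
$$\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n. \tag{1}$$
The system is *jointly observable*, that is, observable from all the $y_i$ together.

Agent $i$ broadcasts a vector signal $z_i$. At time $t$ it receives $z_j(t-h)$ from each $j$ in its *neighbor set* $\mathcal N_i(t)$, which always contains $i$. The delay $h>0$ is known. The *neighbor graph* $\mathbb N(t)$ has an arc from $j$ to $i$ when $j\in\mathcal N_i(t)$, and is piecewise constant and right continuous. It has *dwell time* $\tau_D>0$ if distinct switching times differ by at least $\tau_D$. Let $\mathcal S$ be the class of signals $\mathbb N(\cdot)$ which have dwell time $\tau_D$ and are strongly connected at all times.

A *time-invariant linear observer* is a family of estimators
$$
\begin{bmatrix}\dot w_i(t)\\ z_i(t)\\ x_i(t)\end{bmatrix}
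=H_i(\mathcal N_i(t))\,
\operatorname{col}\{w_i(t),\ y_i(t),\ z_i(t-\delta),\ z_j(t-h):j\in\mathcal N_i(t)\}. \tag{2}
$$
Here $x_i$ is agent $i$'s estimate of $x$, $\delta\in(0,h]$ is a design constant, and $H_i$ assigns a constant matrix to each possible neighbor set. The observer *converges uniformly at rate* $\lambda>0$ on a class of signals if there is one constant $g$ such that
$$|x_i(t)-x(t)|\le g\,e^{-\lambda t}\Big(|x(0)|+\max_j|w_j(0)|+\max_j\sup_{[-h,0)}|z_j|\Big)$$
for all $i$, all $t\geq 0$, all initial data and all signals in the class. Such uniformity is also provided by the observer of [1].

The negative results apply to a wider class. In a *linear observer*, each agent has a state in a real vector space of any dimension. The following is required on each interval $[t',t'')$ on which $\mathcal N_i$ is constant.

- The outputs $z_i(t),x_i(t)$ are linear functions of agent $i$'s state at $t'$ and of the signals it measures and receives on $[t',t]$.
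- Its state at $t''$ is a linear function of its state at $t'$ and of these signals on $[t',t'')$.
- These functions depend only on $i$, on $\mathcal N_i$ and on the times involved.

This class contains (2). It also contains the hybrid observer of [1], run with at least $h$ time units between iterations. The problem is to decide for which $\tau_D$ a uniformly convergent observer exists.

### A. Background

For a fixed graph known to the designer, linear observers are constructed in [5]–[7]. Switching slowly among such designs would require the agents to know the whole graph, and the usual dwell time estimates depend on the system. The observers of [1], [2], [8] allow changing graphs, but the communication speed they require grows with the instability of $A$. The results of [3], [4], and the recent ones in [9], [10], concern instantaneous links.

Freshness indices [11] give finite-time estimation in discrete time with no dwell time. There an agent chooses its gains by comparing received counters, so the observer is not linear. Network coding with packet headers [12] is nonlinear in the same sense. The threshold found here is therefore a cost of linearity. We know of no earlier result which determines it, or which shows that some dwell time independent of the system suffices.

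Several ingredients are borrowed. The local observers are those of [1]. Writing a network's response as a sum over paths is standard in linear network coding [13]. Quadratic bounds on spanning walks, as in Lemma 2, are classical; see the discussion in [14]. The alternating sum in Lemma 4 is of the kind used for decision tree lower bounds [15].

## III. Observer

Each agent first estimates the part of $x$ which it can observe. A linear filter spread over the network, called a *relay*, delivers these partial estimates to all agents after a fixed time $T$. Each agent then assembles them and predicts $T$ time units ahead.

### A. Estimator $i$

**1) Local Observer $i$.** Let $L_i$ have full row rank and kernel equal to the unobservable space of $(C_i,A)$. Define $\bar A_i,\bar C_i$ by $L_iA=\bar A_iL_i$ and $C_i=\bar C_iL_i$. As in [1], set
$$\dot w_i=(\bar A_i+K_i\bar C_i)w_i-K_iy_i .$$
The error $\mu_i=w_i-L_ix$ satisfies $\dot\mu_i=(\bar A_i+K_i\bar C_i)\mu_i$. Since $(\bar C_i,\bar A_i)$ is observable, $K_i$ can give it any decay rate.

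**2) Local Relay $i$.** Let $\delta=h/q$, where $q$ is a positive integer. A *node* $(v,k)$ stands for agent $v$ at $k\delta$ time units before the present. A *step* from $(v,k)$ is either a *hold*, which ends at $(v,k+1)$, or a *hop*, which ends at some $(v',k+q)$. Each step carries a real function $f$ of agent $v$'s neighbor set. For a hop, $f$ must vanish on sets not containing $v'$.

A *route* is a sequence of consecutive steps. Suppose its nodes are $(v_0,k_0),\dots,(v_a,k_a)$ and its functions are $f_0,\dots,f_{a-1}$. Its *gain* at time $t$ is
$$\prod_{s=0}^{a-1}f_s\big(\mathcal N_{v_s}(t-k_s\delta)\big).$$
Let $k_0=0$, and let $\eta$ be a signal available to agent $v_a$. To implement the route, give $z_{v_s}$ a new component $\zeta_s$ for each $s$, with
$$\zeta_a(t)=\eta(t),\qquad \zeta_s(t)=f_s(\mathcal N_{v_s}(t))\,\zeta_{s+1}\big(t-(k_{s+1}-k_s)\delta\big). \tag{3}$$
When $\eta$ is a linear function of $w_{v_a}$, these equations have the form (2). For $t\ge k_a\delta$, the output $\zeta_0(t)$ is the route's gain times $\eta(t-k_a\delta)$. A relay is a finite collection of routes. Agent $i$ runs the equations (3) assigned to it and adds the outputs of the routes starting at $(i,0)$.

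For $X\subseteq\mathbf m$, write $\mathcal N(X)=\bigcup_{i\in X}\mathcal N_i$. A graph *feeds* a set $\mathbf b\subsetneq\mathbf m$ if
$$\mathcal N(X)\supsetneq X\quad\text{for every nonempty }X\subseteq\mathbf b. \tag{4}$$
Equivalently, each agent in $\mathbf b$ can be reached from an agent outside $\mathbf b$. A strongly connected graph feeds every proper subset of $\mathbf m$.

**Proposition 1.** *Let $\mathbf b\subsetneq\mathbf m$ have $p$ elements. Put $\beta=\lfloor p^2/4\rfloor$ and $T=p(2\beta+1)h$, and suppose $\tau_D>\beta h$. There is a relay with inputs $\eta_j,\ j\notin\mathbf b$, and outputs $\hat\eta_i,\ i\in\mathbf m$, with the following property. If $\mathbb N(\cdot)$ has dwell time $\tau_D$ and always feeds $\mathbf b$, then for $t\ge T$*
$$\hat\eta_i(t)=\sum_{j\notin\mathbf b}\gamma_{ij}(t)\,\eta_j(t-T),\qquad \sum_{j\notin\mathbf b}\gamma_{ij}(t)=1. \tag{5}$$
*The scalars $\gamma_{ij}(t)$ are bounded uniformly in $t$ and $\mathbb N(\cdot)$.*

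Suppose $\tau_D>\lfloor(m-1)^2/4\rfloor h$. For each $j$, use such a relay with $\mathbf b=\mathbf m\setminus\{j\}$ and input $w_j$. Its output at agent $i$, written $w_{ij}$, equals $w_j(t-T)$ for $t\geq T$. By joint observability $M=\sum_jL_j'L_j$ is invertible. Agent $i$'s estimate is
$$x_i=e^{AT}M^{-1}\sum_jL_j'w_{ij}. \tag{6}$$

## IV. Main Result

**Theorem 1.** *Let $m\ge3$ and $h>0$.*

*(i) Suppose $\tau_D>\lfloor (m-1)^2/4\rfloor h$. For every jointly observable system (1) and every $\lambda>0$, some time-invariant linear observer converges uniformly at rate $\lambda$ on $\mathcal S$.*

*(ii) Suppose $\tau_D\le\lfloor (m-1)^2/4\rfloor h$. Consider the jointly observable system*
$$A=\begin{bmatrix}\alpha&0\\0&0\end{bmatrix},\quad C_1=[1\ \ 0],\quad C_2=\dots=C_m=[0\ \ 1],\quad \alpha>\frac{2\ln3}{(m-1)h}.$$
*There is an $x(0)$ such that every linear observer started from rest has $\sup_{t\geq0}\sup_{\mathcal S}|x_2(t)-x(t)|=\infty$.*

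For fixed $h$, part (ii) covers any given $\alpha>0$ once $m$ is large. The required dwell time is then the same for a slightly unstable mode as for a very unstable one.

The result can be refined for individual systems. For a real or complex eigenvector $\xi$ of $A$, let $\mathbf b(\xi)=\{i:C_i\xi=0\}$ be the set of agents *blind* to $\xi$. Joint observability gives $\mathbf b(\xi)\neq\mathbf m$.

**Theorem 2.** *Let (1) be jointly observable.*

*(i) Suppose each eigenvalue of $A$ with nonnegative real part has a one-dimensional eigenspace, and that $|\mathbf b(\xi)|\le p$ for the corresponding eigenvectors. If $\tau_D>\lfloor p^2/4\rfloor h$, then some time-invariant linear observer converges uniformly at a positive rate. It does so on the class of all signals with dwell time $\tau_D$ which always feed these sets $\mathbf b(\xi)$, and in particular on $\mathcal S$.*

*(ii) Let $\xi$ be any eigenvector of $A$, let $\alpha$ be the real part of its eigenvalue, and let $p=|\mathbf b(\xi)|\ge2$. Suppose $\tau_D\le\tau$, where $\tau=\lfloor p^2/4\rfloor h$. There are $x(0)$ and $\epsilon>0$ such that every linear observer started from rest satisfies*
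$$\sup_{\mathcal S}|x_i(t)-x(t)|\ge\epsilon\exp\Big[\Big(\alpha-\frac{2\ln3}{ph}\Big)t\Big] \tag{7}$$
*for all $i\in\mathbf b(\xi)$ and all $t=N\tau-h$, $N=1,2,\dots$*

In the setting of (i), take $p$ to be the largest of the numbers $|\mathbf b(\xi)|$. If it is attained at an eigenvalue with real part above $2\ln3/(ph)$, the condition $\tau_D>\lfloor p^2/4\rfloor h$ is necessary and sufficient for that particular system.

There is a discrete-time version. Take $x(t+1)=Ax(t)$, $h=\delta=1$ and an integer $\tau_D$, and replace $\dot w_i(t)$ by $w_i(t+1)$ in (2). The observer is then finite dimensional.

**Corollary 1.** *In discrete time, if $\tau_D\ge\lfloor (m-1)^2/4\rfloor+1$, every jointly observable system has a time-invariant linear observer which, on $\mathcal S$, is exact for*
$$t\ge n+(m-1)\big(2\lfloor (m-1)^2/4\rfloor+1\big).$$
*For smaller $\tau_D$, the conclusion of Theorem 1(ii) holds whenever $|\alpha|>3^{2/(m-1)}$.*

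### A. Example

Let $m=3$, so that the threshold is $h$. Let $\dot x=\alpha x$ be scalar and measured only by agent 1, which sets $z_1=x_1=x$. For $\{i,j\}=\{2,3\}$, strong connectivity ensures that agent $i$ hears $j$ whenever it does not hear 1. Put
$$x_i(t)=z_i(t)=e^{\alpha h}\begin{cases}z_1(t-h),&1\in\mathcal N_i(t),\\ z_j(t-h),&\text{otherwise.}\end{cases}$$
Suppose agent 2's error is nonzero at a time $t\ge kh$. Then agents 2 and 3 alternately fail to hear agent 1 at times $t,t-h,\dots,t-kh$. They never fail together, so $(t-kh,t]$ contains at least $k$ switching times. Hence $(k-1)\tau_D<kh$. If $\tau_D>h$, this is false for large $k$, so the error vanishes in finite time. The same holds for agent 3.

If $\tau_D=h$ and $e^{\alpha h}>3$, Theorem 2(ii) shows that no linear observer works at all.

## V. Analysis

We first prove Proposition 1. An agent outside $\mathbf b$ can simply delay its own input, so only agents in $\mathbf b$ need attention, and we assume $p\ge1$. Choose $q$ so large that
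$$\beta h+\delta\le\tau_D, \tag{8}$$
and put $\kappa=\beta q$ and $\Delta=2\kappa+q$. Then $T=p\Delta\delta$.

Fix the present time $t$. Write $\mathbb N[k]=\mathbb N(t-k\delta)$, extending $\mathbb N$ to negative times by $\mathbb N(0)$. The dwell time enters only through the following property.

**(D)** *If $\mathbb N[l]\ne\mathbb N[l+1]$, then $\mathbb N[k]$ is constant for $l-\kappa\le k\le l$, and also constant for $l+1\le k\le l+1+\kappa$.*

Indeed, there is then a switching time $\theta\in(t-(l+1)\delta,\,t-l\delta]$. By (8), the two sets of sampling times lie in $[\theta,\theta+\tau_D)$ and $[\theta-\tau_D,\theta)$ respectively.

Regard route gains as functions on the sequences $\mathbb N[\cdot]$ which satisfy (D) and whose graphs feed $\mathbf b$. For $U,V\subseteq\mathbf m$, let $\mathcal R(U,k;V,l)$ be the linear span of the gains of routes from $U\times\{k\}$ to $V\times\{l\}$. Concatenating routes multiplies their gains. Holds with $f=1$ lengthen a route without changing its gain, and all holds below are of this kind. Our goal is to show that
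$$1\in\mathcal R(\{i\},0;\ \mathbf m\setminus\mathbf b,\ p\Delta),\qquad i\in\mathbf b. \tag{9}$$

A *walk* is a sequence of agents, each after the first being a neighbor of its predecessor. Like routes, walks run against the flow of information.

A *pattern* $P$ consists of a set $S\subseteq\mathbf b$ and a prescribed neighbor set for each member of $S$. Let $\chi_P[k]$ be $1$ if $\mathbb N[k]$ matches all these prescriptions, and $0$ otherwise. A *tour of $P$ from $u$ to $u'$* is a walk $u=v_0,\dots,v_r,v_{r+1}=u'$ which follows the prescribed neighbor sets and satisfies
$$\{v_0,\dots,v_r\}=S,\qquad r\le\beta .$$

A route examines different agents at different times, and the graph may switch in between. The first lemma shows that a signed sum of routes can nevertheless test a pattern at a single instant.

**Lemma 1.** *If $P$ has a tour from $u$ to $u'$, then $\chi_P[k+\kappa]\in\mathcal R(\{u\},k;\{u'\},k+\Delta)$ for every $k\geq0$.*

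**Proof of Lemma 1:** By shifting indices, take $k=0$. Let $\chi_s[l]$ be the indicator that $v_s$ has its prescribed neighbor set in $\mathbb N[l]$. This is a permissible function for a hop from $v_s$ to $v_{s+1}$. Since $\chi_P[\kappa]=\prod_{s=0}^r\chi_s[\kappa]$, telescoping gives
$$\chi_P[\kappa]=\prod_{s=0}^r\chi_s[\kappa+sq]+\sum_{s=1}^r\ \sum_{l=\kappa}^{\kappa+sq-1}E_{sl}, \tag{10}$$
where
$$E_{sl}=\Big(\prod_{j<s}\chi_j[\kappa]\Big)\big(\chi_s[l]-\chi_s[l+1]\big)\prod_{j>s}\chi_j[\kappa+jq].$$
The first term in (10) is the gain of the route which holds at $u$ until index $\kappa$ and then hops along the tour.

We claim that
$$E_{sl}=\Big(\prod_{j<s}\chi_j[l-(s-j)q]\Big)\big(\chi_s[l]-\chi_s[l+1]\big)\prod_{j>s}\chi_j[l+1+(j-s)q]. \tag{11}$$
If the middle factor vanishes, both sides are zero. Otherwise (D) applies at $l$, and $\kappa\le l<\kappa+sq\le2\kappa$. For $j<s$, the indices $\kappa$ and $l-(s-j)q$ both lie in $[l-\kappa,l]$. For $j>s$, the indices $\kappa+jq$ and $l+1+(j-s)q$ both lie in $[l+1,l+1+\kappa]$. This proves (11).

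Expanding the middle factor of (11) gives a difference of two route gains. Both routes hold at $u$ until index $l-sq\ge0$ and then hop along the tour, with one hold inserted. The first holds just after the hop from $v_s$ to $v_{s+1}$, and the second holds just before it.

All these routes reach $u'$ by index $\kappa+(r+1)q\le\Delta$. They can then hold there until index $\Delta$. ∎

The next two lemmas supply patterns which have tours.

**Lemma 2.** *(a) Any walk with $s$ distinct vertices can be replaced by one with the same first vertex, last vertex and vertex set, and with at most $\phi(s)=\lfloor s^2/4\rfloor+s$ terms.*

*(b) A self-arced, strongly connected graph on $s$ vertices has a closed walk through all its vertices with at least one and at most $\lfloor(s+1)^2/4\rfloor$ arcs.*

**Proof of Lemma 2:** (a) Take a shortest replacement, and let $a$ be the number of vertices occurring in it exactly once. The segment joining two consecutive occurrences of any vertex contains a closed subwalk $v_i,\dots,v_j=v_i$ with $v_i,\dots,v_{j-1}$ distinct. By minimality, deleting $v_{i+1},\dots,v_j$ must lose a vertex. That vertex lies strictly inside the segment and occurs exactly once in the walk. Hence no vertex occurs more than $a+1$ times. The number of terms is at most
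$$a+(s-a)(a+1)=(a+1)(s-a+1)-1\le\lfloor (s+2)^2/4\rfloor-1=\phi(s).$$

(b) For $s=1$ use the self-arc. Otherwise let $d$ be the diameter. Follow a shortest path with $d$ arcs, visit the other $s-d-1$ vertices in turn, and return to the start. This takes at most $d(s-d+1)\le(s+1)^2/4$ arcs. ∎

It is not always possible to get out of $\mathbf b$ by a tour from a given starting point. Instead, we enlarge the set of available starting points.

**Lemma 3.** *For each nonempty $U\subseteq\mathbf b$ there is a finite family of patterns such that every graph feeding $\mathbf b$ matches exactly one of them. Each pattern $P$ in the family has one of the following properties.*

*(a) It has a tour from a member of $U$ to an agent outside $\mathbf b$.*

*(b) There is $U_P\subseteq\mathbf b$ with $|U_P|>|U|$ such that, for every $u'\in U_P$, it has a tour from some member of $U$ to $u'$.*

**Proof of Lemma 3:** Fix $u_1\in U$. Given a graph feeding $\mathbf b$, generate distinct agents $u_1,u_2,\ldots$ in $\mathbf b$ as follows. At stage $k$, put $S_k=\{u_1,\dots,u_k\}$ and read $\mathcal N_{u_k}$.

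1. If $u_k$ has a neighbor outside $\mathbf b$, stop.
2. Otherwise, if $k=p-1$ and the subgraph on $S_k$ is strongly connected, stop.
3. Otherwise let $u_{k+1}$ be the least agent outside $S_k$ which ends a walk from $u_k$ whose other vertices lie in $S_k$.

The agent in rule 3 exists, by (4) applied to the set reachable from $u_k$ by walks within $S_k$. It belongs to $\mathbf b$ because rule 1 has not yet applied. Thus the procedure stops at some stage $k\le p$.

The neighbor sets read form a pattern on $S_k$. Any graph feeding $\mathbf b$ which matches this pattern produces the same run. Hence each graph feeding $\mathbf b$ matches exactly one of the patterns which can arise.

*Stop by rule 1.* We prove (a). This is immediate if $k=1$. For $k>1$, the walks found by rule 3 give a walk $\omega$ from $u_1$ with vertex set $S_{k-1}$, whose last vertex has $u_k$ as a neighbor. Append $u_k$ and then a neighbor of $u_k$ outside $\mathbf b$. The result is a tour provided $\omega$ has at most $\beta$ terms.

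If $k\le p-1$, Lemma 2(a) shortens $\omega$ to at most $\phi(p-2)=\beta-1$ terms.

If $k=p$, the subgraph on $S_{p-1}$ is not strongly connected, since rule 2 did not apply. So $\omega$ leaves the strong component of $u_1$ in that subgraph and never returns. It splits into two walks on disjoint nonempty sets, of sizes $s_1+s_2=p-1$. Shortening each leaves at most
$$\phi(s_1)+\phi(s_2)\le\frac{(p-2)^2+1}{4}+p-1=\frac{p^2+1}{4}$$
terms. This suffices because $\lfloor(p^2+1)/4\rfloor=\beta$.

*Stop by rule 2.* Write $S=S_{p-1}$ and $\mathbf b=S\cup\{v^*\}$. By (4) and the failure of rule 1, $\mathcal N(S)=\mathbf b$. By Lemma 2(b), there is a closed walk $\Gamma$ with vertex set $S$ and $\ell\le\beta$ arcs.

Suppose first that $U\ne\mathbf b$, and let $X=U\cap S$. Then $u_1\in X$ and $|X|\ge|U|-1$. From any $u\in X$, go once around $\Gamma$ and then to any neighbor of $u$. This is a tour, so every member of $\mathcal N(X)$ ends a tour from $U$. If $X=S$, then (b) holds with $U_P=\mathbf b$.

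If $X\ne S$, some $v\in S\setminus X$ immediately precedes some $u\in X$ on $\Gamma$. Follow $\Gamma$ from that occurrence of $u$ for $\ell-1$ arcs. This covers $S$ and ends at $v$, so every neighbor of $v$ also ends a tour from $U$. Take $U_P=\mathcal N(X\cup\{v\})\subseteq\mathbf b$. By (4), $|U_P|\ge|X|+2>|U|$, and (b) holds.

Finally suppose $U=\mathbf b$. Replace the pattern by its refinements which also prescribe $\mathcal N_{v^*}$, keeping those matched by a graph feeding $\mathbf b$. In each of them $v^*$ has a neighbor $u'\notin\mathbf b$, by (4). Choose $v\in S$ with $v^*\in\mathcal N_v$. Start at a successor of $v$ on $\Gamma$, follow $\Gamma$ for $\ell-1$ arcs to $v$, and continue to $v^*$ and $u'$. This is a tour with $r=\ell$, so (a) holds. ∎

**Proof of Proposition 1:** We show by downward induction on $|U|$ that
$$1\in\mathcal R(U,k;\ \mathbf m\setminus\mathbf b,\ k+a\Delta) \tag{12}$$
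for every nonempty $U\subseteq\mathbf b$ and all integers $k\ge0$ and $a\ge p+1-|U|$. By Lemma 3, $1=\sum_P\chi_P[k+\kappa]$. It suffices to place each term in the space in (12).

If $P$ has property (a), apply Lemma 1 and append holds. This settles the case $U=\mathbf b$, where (b) cannot occur.

If $P$ has property (b), the induction hypothesis gives
$$1=\sum_{u'\in U_P}\gamma_{u'},\qquad \gamma_{u'}\in\mathcal R(\{u'\},k+\Delta;\ \mathbf m\setminus\mathbf b,\ k+a\Delta).$$
By Lemma 1, the same function $\chi_P[k+\kappa]$ lies in $\mathcal R(U,k;\{u'\},k+\Delta)$ for every $u'\in U_P$. Concatenation therefore places
$$\chi_P[k+\kappa]=\sum_{u'\in U_P}\chi_P[k+\kappa]\,\gamma_{u'}$$
in the required space. This proves (12), and hence (9).

Absorbing scalar coefficients into step functions, we obtain a fixed finite set of routes from $(i,0)$ whose gains always sum to one. Implement them by (3), and let $\gamma_{ij}(t)$ be the total gain of those ending at agent $j$. Then (5) holds. The gains are bounded because each takes finitely many values. ∎

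We turn to the lower bound. Let $\mathbf b\subsetneq\mathbf m$ have $p\ge2$ elements. Put $c=\lfloor p/2\rfloor$ and $d=\lceil p/2\rceil$, so that $\beta=cd$, and let $\tau=\beta h$.

Divide $\mathbf b$ into layers $0,\dots,d-1$. Layer $0$ is a set $W$ of $c+1$ agents called *gateways*, and every other layer has one agent. For $J\subseteq W$, define a self-arced graph $\mathbb G_J$ as follows.

- Each agent in layer $s$ hears every agent in layer $s-1$, modulo $d$.
- The agents outside $\mathbf b$ hear each other and layer $d-1$.
- The gateways in $J$ also hear all agents outside $\mathbf b$.

If $J\neq\emptyset$, then $\mathbb G_J$ is strongly connected. In $\mathbb G_\emptyset$ no information enters $\mathbf b$. Even so, each agent's neighbor set in $\mathbb G_\emptyset$ is also its neighbor set in some strongly connected $\mathbb G_J$, so any observer is defined on $\mathbb G_\emptyset$.

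A walk in $\mathbb G_W$ between different gateways passes through all the other layers, so it has at least $d$ arcs. Consequently, *a walk with fewer than $\beta$ arcs misses a gateway*.

Fix a linear observer. Its *overall state* at time $t$ consists of $x(t)$, the agents' states, and the restrictions of all $z_i,x_i$ to $[t-h,t)$. Fix $t'\geq0$. Let $\Phi(J)$ be the linear map from the overall state at $t'$ to that at $t'+\tau$, when the graph on $[t',t'+\tau)$ is $\mathbb G_J$.

**Lemma 4.** $\displaystyle\Phi(\emptyset)=\sum_{\emptyset\ne J\subseteq W}(-1)^{|J|+1}\Phi(J)$.

**Proof of Lemma 4:** Fix the overall state at $t'$. Say that a function of $J$ has *type* $(i,k)$ if it is a finite sum of functions, each depending only on $J\cap V$ for the vertex set $V$ of some walk in $\mathbb G_W$ from $i$ with at most $k$ arcs.

We claim that for $0\le k<\beta$, the restrictions of $z_i,x_i$ to $[t',t'+(k+1)h)$ have type $(i,k)$. During this interval, agent $i$ receives only values broadcast before $t'+kh$. By linearity the restrictions have the form
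$$f_i(J)+\sum_jF_{ij}(J)\,z_j\big|_{[t',\,t'+kh)},$$
where $j\neq i$ ranges over the neighbors of $i$ in $\mathbb G_W$. The term $f_i$ collects the contributions of agent $i$'s state at $t'$, of $y_i$, and of values broadcast before $t'$. Both $f_i$ and the linear maps $F_{ij}$ depend only on $J\cap\{i\}$. The sum is absent when $k=0$, and the claim follows by induction on $k$.

The same argument shows that agent $i$'s state at $t'+\tau$ has type $(i,\beta-1)$. Also $x(t'+\tau)$ does not depend on $J$. Hence the overall state at $t'+\tau$ is a sum of functions of $J$, each of which ignores at least one gateway. For such a function $f$, pairing the sets which differ only in that gateway gives $\sum_J(-1)^{|J|}f(J)=0$. ∎

**Proof of Theorem 2:** (i) Decompose $\mathbb R^n$ into the real generalized eigenspaces $\mathcal X_k$ of $A$, with projections $\Pi_k$. Consider an $\mathcal X_k$ whose eigenvalues have nonnegative real part, and let $\xi_k$ be a corresponding eigenvector. Since the eigenspace is one dimensional, every nonzero invariant subspace of $\mathcal X_k$ contains the real and imaginary parts of $\xi_k$. So $\ker L_j\cap\mathcal X_k=0$ for $j\notin\mathbf b(\xi_k)$.

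The invariant subspace $\ker L_j$ is the direct sum of its intersections with the generalized eigenspaces. For these $j$ it therefore lies in $\ker\Pi_k$, and $\Pi_k=M_{kj}L_j$ for some matrix $M_{kj}$.

Apply Proposition 1 with $\mathbf b=\mathbf b(\xi_k)$ and $\eta_j=M_{kj}w_j$. Denote the delay by $T_k$ and the outputs by $\hat\eta_{ik}$. By (5),
$$\hat\eta_{ik}(t)=\Pi_kx(t-T_k)+\sum_j\gamma_{ij}(t)M_{kj}\mu_j(t-T_k),\qquad t\geq T_k .$$
Set $x_i=\sum_ke^{AT_k}\hat\eta_{ik}$, summing over these $k$. After time $\max_kT_k$, the error consists of bounded multiples of delayed $\mu_j$ and of the exponentially stable part of $x$. Before that time, (3) bounds all signals by a constant times the size of the initial data. None of the constants depends on the switching signal.

(ii) Take $\mathbf b=\mathbf b(\xi)$. Scale $\xi$ so that $x(0)=\operatorname{Re}\xi\ne0$. Then $y_i\equiv0$ for $i\in\mathbf b$, and $|x(t)|\ge\epsilon_0e^{\alpha t}$ for some $\epsilon_0>0$. For a nonreal eigenvalue, this bound follows from the linear independence of $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$.

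If the graph is always $\mathbb G_\emptyset$, the agents in $\mathbf b$ stay at rest, so their error is $-x(t)$. Apply Lemma 4 on each of the first $N$ intervals of length $\tau$, and expand the product of the transition maps. The error at $t=N\tau-h$ is a linear function of the overall state at $N\tau$. Thus $-x(t)$ is a sum, with coefficients $\pm1$, of agent $i$'s errors under
$$(2^{c+1}-1)^N\le3^{cN}$$
switching signals. These use only strongly connected graphs and switch only at multiples of $\tau\ge\tau_D$. Held constant after the last interval, they belong to $\mathcal S$.

One of these errors has norm at least $\epsilon_0e^{\alpha t}3^{-cN}$. Since
$$cN=\frac{t+h}{dh}\le\frac{2t}{ph}+1,$$
inequality (7) holds with $\epsilon=\epsilon_0/3$. ∎

**Proof of Theorem 1:** For (i), use (6), with the $K_j$ chosen to give the $\mu_j$ decay rate $\lambda$. For $t\ge T$,
$$x_i(t)-x(t)=e^{AT}M^{-1}\sum_jL_j'\mu_j(t-T). \tag{13}$$
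On $[0,T]$, (3) bounds the error by a constant times the size of the initial data, uniformly on $\mathcal S$. Part (ii) is Theorem 2(ii) with $\xi=[1\ \ 0]'$ and $p=m-1$. ∎

**Proof of Corollary 1:** If $\tau_D\geq\beta+1$, then (8) holds with $q=1$, so the relay uses integer times only. Choose each $\bar A_j+K_j\bar C_j$ nilpotent and replace $e^{AT}$ by $A^T$ in (6), where $T$ is the integer delay. Then (13) vanishes for $t\ge n+T$. Lemma 4 and the proof of (7) apply to integer intervals, with $|\alpha|^t$ in place of $e^{\alpha t}$. ∎

## VI. Concluding Remarks

The relay depends on the system only through the dimensions of the signals it carries. After time $T$, the error (13) is the same for all agents and is unaffected by switching. This remains true with measurement noise, which changes only the $\mu_j$.

The observer of Theorem 2(i) is resilient in the sense of [1]. To model an agent's departure, remove it from all other neighbor sets and let it fictitiously hear everyone. Convergence at the remaining agents is preserved provided departures, counted as switches, respect the dwell time, and the remaining network feeds what remains of each $\mathbf b(\xi)$.

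The quadratic threshold is due to one-way links. If neighbor relations are symmetric, $\tau_D>(2m-5)h$ suffices in Theorem 1(i). To see this, omit rule 2 in Lemma 3 and obtain $\omega$ by traversing a spanning tree, which needs at most $2p-3$ terms. Every pattern then has property (a) with $\beta=2p-3$, and Lemma 1 holds for any integer $\beta$ satisfying (8). We do not claim that this value is optimal.

Two practical limitations remain. The message dimension of the construction grows very rapidly with $m$, and also grows as $\tau_D$ approaches the threshold. In addition, the delay must be known exactly. Whether messages of dimension polynomial in $m$ suffice at the discrete-time threshold is not settled here.
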